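\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of a Finite-Time Cost Bound for\\ Suboptimal Linear Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear model predictive control (MPC) with finitely many projected gradient iterations per timestep may accumulate more closed-loop cost than exact MPC. Karapetyan, Balta, Iannelli and Lygeros bounded this excess for input-constrained linear-quadratic problems, when the iteration counts exceed a stability threshold and the closed loop starts, with a zero initial guess, in a given region of attraction estimate. We give a short, self-contained proof of their bound, with a smaller prefactor. One triangle inequality bounds each stage cost in terms of the system-optimizer Lyapunov function, so the trajectory of exact MPC never has to be estimated. We prove the statement with one gain constant and one time index corrected. An example shows that the lemma from which both are taken is false as printed.
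\end{abstract}

\section{Introduction}

A model predictive controller must solve an optimization problem within every sampling period. If the hardware is too slow for this, a common remedy is to stop the solver early, apply the current iterate, and resume from that iterate at the next timestep. Plant and solver then form a single feedback loop, and one would like to know how much the early stopping costs.

The stability of this loop is well understood. Zanelli et al.\ \cite{zanelli} construct a Lyapunov function for it by adding a multiple of the solver error to a root of the value function. For linear-quadratic problems with input constraints, Liao-McPherson et al.\ \cite{liao} compute the gains of the two subsystems, and Leung et al.\ \cite{leung} give a region of attraction (ROA) estimate. On this basis, Karapetyan et al.\ \cite[Theorem~4]{source} bound the \emph{incurred suboptimality}, that is, the closed-loop cost in excess of that of exact MPC. Their proof follows both closed-loop trajectories. It estimates each state sequence and the difference of the two input sequences, expands the difference of the costs, and bounds the resulting square and cross terms. Their later work \cite{followup} adds an incremental stability analysis to obtain a different bound, which vanishes as the iteration counts grow.

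This note reproves \cite[Theorem~4]{source}, for iteration counts above the stability threshold, a zero initial guess, and initial conditions in the ROA estimate. It makes three points. First, no comparison of trajectories is needed. The stage cost of the exact input is a summand of the value function, so the square root of the actual stage cost is at most the square root of the value function plus a multiple of the solver error. Up to a factor, this is the Lyapunov function. This observation replaces \cite[Lemmas~4 and~5]{source} and the expansion of the cost difference. Second, the argument bounds the entire closed-loop cost, with a smaller prefactor. Third, the stability estimates that \cite{source} imports are proved here in full. This leads to corrections of the gain $\kappa$ and of one time index, and we prove the theorem with these corrections. Section~\ref{sec:printed} states exactly what follows for the formulas as printed.

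The stability estimates are known, and we credit them where they appear. Bounding a closed-loop cost through a Lyapunov function is also a standard idea; see \cite{grune} and, for a real-time scheme, \cite[Corollary~1]{jiang}. Our contribution is to show that inequality \eqref{eq:key} suffices for the bound of \cite{source}.

\textit{Notation}: We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_Q^2=x^\top Qx$. The extreme eigenvalues of a symmetric matrix $W$ are $\lambda^{\pm}(W)$, and $\lambda_M^{\pm}(W):=\lambda^{\pm}(M^{-1/2}WM^{-1/2})$ for $M\succ0$. The Euclidean projection onto a closed convex set $\mathcal N$ is $\Pi_{\mathcal N}$.

\section{Problem Formulation and Preliminaries}

The plant is $x_{k+1}=Ax_k+Bu_k$, with $x_k\in\mathbb R^n$ and $u_k\in\mathcal U\subseteq\mathbb R^m$. The cost over $T$ steps is
\[
J_T(x_0,\boldsymbol u)=\|x_T\|_P^2+\sum_{k=0}^{T-1}\bigl(\|x_k\|_Q^2+\|u_k\|_R^2\bigr).
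\]
Here $P\succ0$ solves the Riccati equation $P=Q+K^\top RK+(A-BK)^\top P(A-BK)$, where $K=(R+B^\top PB)^{-1}B^\top PA$. The following assumption is in force throughout.

\begin{assumption}\label{as:problem}
(i) $(A,B)$ is stabilizable and $Q,R\succ0$. (ii) $\mathcal U$ is closed and convex, and $0\in\mathcal U$. (iii) The level $c>0$ is such that $-Kx\in\mathcal U$ on $\Omega:=\{x:\|x\|_P^2\le c\}$.
\end{assumption}

Completing the square in each input gives, for every horizon $j$,
\begin{equation}\label{eq:riccati}
J_j(x_0,\boldsymbol u)=\|x_0\|_P^2+\sum_{i=0}^{j-1}\|u_i+Kx_i\|_{R+B^\top PB}^2 .
\end{equation}
Fix a prediction horizon $N\ge1$ and let $\mathcal N:=\mathcal U^N$. The function $J_N$ is a positive definite quadratic form, which we write as
\[
J_N(x,\nu)=\|(x,\nu)\|_M^2=\|x\|_W^2+2\nu^\top Gx+\|\nu\|_H^2 .
\]
Let $\mu^\star(x)$ be its unique minimizer over $\nu\in\mathcal N$, let $V(x)$ be the minimum, and put $\psi:=\sqrt V$. With $S:=[I_m\ 0\ \cdots\ 0]$ and $\overline B:=BS$, exact MPC moves the state $x$ to $f(x):=Ax+\overline B\mu^\star(x)$.

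Suboptimal MPC replaces the minimization by iterations of the projected gradient map
\[
\mathcal T(x,\nu):=\Pi_{\mathcal N}\bigl[\nu-2\alpha(H\nu+Gx)\bigr],\qquad \alpha:=\frac1{\lambda^+(H)+\lambda^-(H)} .
\]
With $\ell_k$ iterations at time $k$, the system-optimizer dynamics are
\begin{equation}\label{eq:loop}
z_k=\mathcal T^{\ell_k}(x_k,z_{k-1}),\qquad x_{k+1}=Ax_k+\overline Bz_k,\qquad z_{-1}=0 .
\end{equation}
Let $\boldsymbol u^\ell$ collect the inputs $Sz_0,\dots,Sz_{T-1}$, and let $\boldsymbol u^\star$ collect those of exact MPC started at $x_0$. The incurred suboptimality is
\[
\mathcal R:=J_T(x_0,\boldsymbol u^\ell)-J_T(x_0,\boldsymbol u^\star).
\]
The iterate $z_T$ is never applied. If only $\ell_0,\dots,\ell_{T-1}$ are prescribed, we set $\ell_T:=\ell_0$.

\section{Closed-Loop Properties of MPC}

\subsection{Optimal MPC}

The first lemma and its proof come from \cite[Corollary~2, Lemmas~2 and~3]{liao}. Put $L:=\|H^{-1/2}\|\,\|H^{-1/2}G\|$.

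\begin{lemma}\label{lem:regular}
For all $x,y\in\mathbb R^n$,
\begin{gather}
\|\mu^\star(x)-\mu^\star(y)\|\le\|H^{-1/2}\|\,\|H^{-1/2}G(x-y)\|\le L\|x-y\|,\label{eq:mu}\\
\psi(x)\le\psi(y)+\|x-y\|_W,\label{eq:psi}\\
\|x\|_P^2\le V(x)\le\|x\|_W^2-\|\mu^\star(x)\|_H^2.\label{eq:V}
\end{gather}
\end{lemma}

\begin{proof}
Let $\delta=x-y$ and $v=\mu^\star(x)-\mu^\star(y)$. The optimality conditions $v^\top(H\mu^\star(x)+Gx)\le0\le v^\top(H\mu^\star(y)+Gy)$ give $\|v\|_H^2\le-v^\top G\delta$. By Cauchy--Schwarz, $\|v\|_H\le\|H^{-1/2}G\delta\|$, which proves \eqref{eq:mu}. The same inequality gives $\|(\delta,v)\|_M^2\le\|\delta\|_W^2-\|v\|_H^2$. As $\psi(x)=\|(x,\mu^\star(x))\|_M$, this yields \eqref{eq:psi} by the triangle inequality. Taking $y=0$, where $\mu^\star(0)=0$, it also yields the upper bound in \eqref{eq:V}. The lower bound follows from \eqref{eq:riccati}.
\end{proof}

Define
\[
d:=c\,\frac{\lambda^-(Q)}{\lambda^+(P)},\qquad r_N:=\sqrt{Nd+c},\qquad \Gamma_N:=\{x:\psi(x)\le r_N\},\qquad \beta:=\sqrt{1-\lambda_W^-(Q)}<1 .
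\]
The set $\Gamma_N$ and the counting argument below go back to \cite{limon}. The shifted input sequence is the usual one \cite{mayne}, and the rate is that of \cite[Lemma~4]{liao}.

\begin{lemma}\label{lem:optimal}
If $x\in\Gamma_N$, then $\psi(f(x))\le\beta\psi(x)$.
\end{lemma}

\begin{proof}
Let $\xi_0=x,\dots,\xi_N$ be the states predicted under $\mu^\star(x)$. Since $V(x)\le Nd+c$, either $\|\xi_N\|_P^2\le c$ or $\|\xi_j\|_Q^2\le d$ for some $j<N$. In both cases some $\xi_j$ with $j\le N$ lies in $\Omega$. The feedback $-K$ is admissible on $\Omega$ and, by the Riccati equation, leaves $\Omega$ invariant. Using it from step $j$ onwards cancels the terms $i\ge j$ of \eqref{eq:riccati} without changing the others. The unique minimizer must therefore do so already, and hence $\xi_N\in\Omega$.

Appending the admissible input $-K\xi_N$ to $\mu^\star(x)$ leaves the cost unchanged, by \eqref{eq:riccati}. Deleting the first stage then gives a feasible sequence for $f(x)$, so $V(f(x))\le V(x)-\|x\|_Q^2$. Finally, $\|x\|_Q^2\ge(1-\beta^2)\|x\|_W^2\ge(1-\beta^2)V(x)$ by \eqref{eq:V}.
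\end{proof}

\subsection{Suboptimal MPC}

The point $\mu^\star(x)$ is fixed by $\mathcal T(x,\cdot)$, and projections are nonexpansive. This gives the classical estimate (see \cite{taylor})
\begin{equation}\label{eq:pgm}
\|\mathcal T^\ell(x,\nu)-\mu^\star(x)\|\le\eta^\ell\|\nu-\mu^\star(x)\|,\qquad
\eta:=\|I-2\alpha H\|=\frac{\lambda^+(H)-\lambda^-(H)}{\lambda^+(H)+\lambda^-(H)} .
\end{equation}
Along \eqref{eq:loop}, write $\psi_k:=\psi(x_k)$ and $e_k:=\|z_k-\mu^\star(x_k)\|$. Define the gains
\begin{gather}
\sigma:=\|W^{1/2}\overline B\|,\qquad \omega:=1+\|H^{-1/2}\|\,\|H^{-1/2}G\overline B\|,\notag\\
\kappa:=\|H^{-1/2}\|\Bigl(\|H^{-1/2}G(A-I)P^{-1/2}\|+\|H^{-1/2}G\overline BH^{-1/2}\|\sqrt{\lambda_P^+(W)-1}\Bigr).\label{eq:kappa}
\end{gather}
The next lemma is the corrected form of \cite[Lemma~3]{source}, which is attributed there to \cite{leung}.

\begin{lemma}\label{lem:step}
If $x_k\in\Gamma_N$, then
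\[
\psi_{k+1}\le\beta\psi_k+\sigma e_k,\qquad e_{k+1}\le\eta^{\ell_{k+1}}(\kappa\psi_k+\omega e_k).
\]
\end{lemma}

\begin{proof}
Since $x_{k+1}=f(x_k)+\overline B(z_k-\mu^\star(x_k))$, the first inequality follows from \eqref{eq:psi} and Lemma~\ref{lem:optimal}. By \eqref{eq:pgm} and \eqref{eq:mu},
\[
e_{k+1}\le\eta^{\ell_{k+1}}\|z_k-\mu^\star(x_{k+1})\|\le\eta^{\ell_{k+1}}\bigl(e_k+\|H^{-1/2}\|\,\|H^{-1/2}G(x_{k+1}-x_k)\|\bigr).
\]
Insert $x_{k+1}-x_k=(A-I)x_k+\overline B\mu^\star(x_k)+\overline B(z_k-\mu^\star(x_k))$. By \eqref{eq:V}, $\|x_k\|_P\le\psi_k$ and $\|\mu^\star(x_k)\|_H^2\le(\lambda_P^+(W)-1)\psi_k^2$. So the first two terms contribute at most $\kappa\psi_k$, and the third at most $(\omega-1)e_k$.
\end{proof}

The iteration threshold and the ROA estimate are
\[
\ell^\star:=\frac{\log(1-\beta)-\log(\sigma\kappa+\omega(1-\beta))}{\log\eta},\qquad
\Sigma_N:=\bigl\{(x,z)\in\Gamma_N\times\mathcal N:\ \sigma\|z-\mu^\star(x)\|\le(1-\beta)r_N\bigr\}.
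\]
Thus $\ell>\ell^\star$ means
\begin{equation}\label{eq:threshold}
\eta^\ell\bigl(\sigma\kappa+\omega(1-\beta)\bigr)<1-\beta,
\end{equation}
and we take this as its definition if $\eta=0$. For a weight $\tau>0$, put
\begin{gather*}
\varepsilon(\ell):=\max\Bigl\{\beta+\tau\kappa\eta^\ell,\ \frac\sigma\tau+\omega\eta^\ell\Bigr\},\qquad
h_0:=1+\tau\eta^{\ell_0}L\|W^{-1/2}\|,\\
\varepsilon_{-1}:=1,\qquad \varepsilon_k:=\varepsilon(\ell_{k+1})\quad(0\le k<T),\qquad
\overline\ell:=\min_{0\le k\le T}\ell_k,\qquad \overline\varepsilon:=\varepsilon(\overline\ell).
\end{gather*}

\begin{assumption}\label{as:loop}
The counts satisfy $\ell_k>\ell^\star$ for $0\le k\le T$, the initial pair satisfies $(x_0,z_0)\in\Sigma_N$, and $\tau>0$ is any weight with $\overline\varepsilon<1$.
\end{assumption}

The condition on $\tau$ is that of \cite[Theorem~2]{source}. Such a weight exists, because \eqref{eq:threshold} says that $\sigma\kappa\eta^{\overline\ell}<(1-\beta)(1-\omega\eta^{\overline\ell})$. The next lemma is the invariance and Lyapunov argument of \cite{zanelli,leung}, with the rate of \cite[Theorem~3]{source}.

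\begin{lemma}\label{lem:decay}
Under Assumption~\ref{as:loop}, for $0\le k\le T$,
\[
\mathcal L_k:=\psi_k+\tau e_k\le h_0\|x_0\|_W\prod_{i=0}^{k}\varepsilon_{i-1}.
\]
\end{lemma}

\begin{proof}
If $\psi_k\le r_N$ and $\sigma e_k\le(1-\beta)r_N$, then Lemma~\ref{lem:step} and \eqref{eq:threshold} give the same two inequalities at time $k+1$. Hence Lemma~\ref{lem:step} applies at every step. Adding $\tau$ times its second inequality to its first gives $\mathcal L_{k+1}\le\varepsilon_k\mathcal L_k$. Since $z_{-1}=0$, we have $\mathcal L_0\le\|x_0\|_W+\tau\eta^{\ell_0}L\|x_0\|\le h_0\|x_0\|_W$ by \eqref{eq:V}, \eqref{eq:pgm} and \eqref{eq:mu}.
\end{proof}

\section{Finite-Time Analysis}

\subsection{Incurred Suboptimality}

The cost bound now follows in one step.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:problem} and~\ref{as:loop}, the dynamics \eqref{eq:loop} satisfy
\begin{equation}\label{eq:main}
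\mathcal R\le J_T(x_0,\boldsymbol u^\ell)\le\hat c\,\|x_0\|_W^2\sum_{k=0}^{T}\prod_{i=0}^{k}\varepsilon_{i-1}^2\le\frac{\hat c\,\|x_0\|_W^2}{1-\overline\varepsilon^2},
\qquad \hat c:=h_0^2\max\Bigl\{1,\frac{\|R\|}{\tau^2}\Bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
The map $(x,u)\mapsto(\|x\|_Q^2+\|u\|_R^2)^{1/2}$ is a norm. At $(x_k,S\mu^\star(x_k))$ it is at most $\psi_k$, because its square is the first stage of $V(x_k)$. The applied input $Sz_k$ is within $e_k$ of $S\mu^\star(x_k)$, so the triangle inequality gives
\begin{equation}\label{eq:key}
\bigl(\|x_k\|_Q^2+\|Sz_k\|_R^2\bigr)^{1/2}\le\psi_k+\|R\|^{1/2}e_k\le\max\Bigl\{1,\frac{\|R\|^{1/2}}{\tau}\Bigr\}\,\mathcal L_k .
\end{equation}
Also $\|x_T\|_P\le\psi_T\le\mathcal L_T$. Squaring, summing and applying Lemma~\ref{lem:decay} gives the middle inequality of \eqref{eq:main}. The first holds because costs are nonnegative, and the last because $\varepsilon_k\le\overline\varepsilon<1$ for $0\le k<T$.
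\end{proof}

The prefactor in \cite[Theorem~4]{source} is
\[
\overline c:=\max\biggl\{\|S^\top RS\|(b_0+c_1)\Bigl(b_0+c_1+\frac{2L}{\sqrt{\lambda^-(P)}}\Bigr),\ \
\max\{\|Q\|,\|P\|\}\Bigl(\|P^{-1/2}\|^2h_0^2+\frac1{\lambda^-(P)}\Bigr)\biggr\},
\]
where $c_1:=\max\{\tau^{-1},\|H^{-1/2}\|\,\|H^{-1/2}GP^{-1/2}\|\}$ and $b_0:=c_1h_0$.

\begin{corollary}\label{cor:source}
Under Assumptions~\ref{as:problem} and~\ref{as:loop}, $\hat c<\overline c$. Hence \eqref{eq:main} holds with $\overline c$ in place of $\hat c$.
\end{corollary}

\begin{proof}
As $\|S^\top RS\|=\|R\|$ and $b_0\ge h_0/\tau$, the first entry of $\overline c$ exceeds $\|R\|h_0^2/\tau^2$. As $\|P\|\,\|P^{-1/2}\|^2\ge1$, the second exceeds $h_0^2$.
\end{proof}

This is \cite[Theorem~4]{source}, with the corrections described next. The proof in \cite{source} estimates state and input costs separately, which leads to the sum of the two entries of $\overline c$. Inequality \eqref{eq:key} treats them together and gives the stated maximum.

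\subsection{Relation to the Printed Statement}\label{sec:printed}

Both corrections originate in \cite[Lemma~3]{source}. Section~\ref{sec:example} shows that this lemma fails without either of them.

\emph{The gain.} Where \eqref{eq:kappa} has $\|H^{-1/2}G\overline BH^{-1/2}\|$, the formula in \cite{source} has $\lambda_H^+(G\overline B)^{1/2}$. The matrix $G\overline B$ need not be symmetric, and its eigenvalues do not control its norm. Our argument uses $\kappa$ only through Lemma~\ref{lem:step}. Theorem~\ref{thm:main} and Corollary~\ref{cor:source} therefore hold with any $\kappa\ge0$ for which that lemma is true. This includes the printed value on every problem where it satisfies the lemma. We make no claim for that value on other problems.

\emph{The index.} In \eqref{eq:loop}, the step from $(x_k,z_k)$ to $(x_{k+1},z_{k+1})$ uses $\ell_{k+1}$ iterations. In \cite{source} it is credited with $\ell_k$, so that $\varepsilon_k$ is printed as $\varepsilon(\ell_k)$. The final bound $\overline c\|x_0\|_W^2/(1-\overline\varepsilon^2)$ is unaffected, for every schedule. In the finite sum, the correction replaces the factor $\varepsilon(\ell_0)$ of the $k$th product by $\varepsilon(\ell_k)$, for $k\ge1$. The printed sum thus follows whenever $\ell_0=\overline\ell$, in particular for constant schedules. It also follows for every schedule if the slip is instead repaired in the dynamics, by computing $z_{k+1}$ with $\ell_k$ iterations: apply Corollary~\ref{cor:source} to $(\ell_0,\ell_0,\ell_1,\dots,\ell_{T-1})$. For \eqref{eq:loop} with $\ell_0>\overline\ell$, we prove the finite-sum bound only with the corrected index.

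Two conventions also need a comment. Assumption~\ref{as:problem}(iii) is the usual terminal set condition, and it is how we read the choice of $c$ in \cite{source}. The wording there, that the admissible part of $\Omega$ be nonempty, holds for every $c$ and would not make $\Gamma_N$ a region of attraction (take $A=2$, $B=1$, $\mathcal U=[-1,1]$ and $c$ large). Also, the appendix of \cite{source} gives a matrix $W$ that exceeds ours by $Q$. Lemma~\ref{lem:regular} remains true for that larger matrix, so all our results hold with either choice in the constants.

\section{Numerical Example}\label{sec:example}

This example only explains the two corrections and is not used in the proof. Take $N=1$, $\mathcal U=\mathbb R^3$, $c=3$, and
\[
A=\begin{bmatrix}0&1&1\\0&0&1\\0&0&0\end{bmatrix},\qquad B=I,\qquad R=\operatorname{diag}(1,1,2),\qquad Q=3I-\tfrac34A^\top A\succ0 .
\]
Then $P=3I$, $H=\operatorname{diag}(4,4,5)$, $G=3A$, $\mu^\star(x)=-\frac34Ax$, $f(x)=\frac14Ax$ and $\psi(x)=\sqrt3\|x\|$. Since $I-2\alpha H=\frac19\operatorname{diag}(1,1,-1)$, each iteration multiplies the norm of the error by exactly $\eta=\frac19$. The matrix $H^{-1/2}G\overline BH^{-1/2}$ is nilpotent, so the printed gain equals $\frac{\sqrt3}4\|A^2-A\|=\frac{\sqrt3}4$.

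Start at $x_0=(0,0,1)^\top\in\Gamma_1$ and let $\ell_0\to\infty$. Then $e_0\to0$ and
\[
\|z_0-\mu^\star(x_1)\|\to\|\mu^\star(x_0)-\mu^\star(f(x_0))\|=\tfrac34\bigl\|(\tfrac34,1,0)\bigr\|=\tfrac{15}{16}.
\]
Hence $e_1=\eta^{\ell_1}(\frac{15}{16}+o(1))$, whereas \cite[Lemma~3]{source} asserts $e_1\le\eta^{\ell_0}(\frac34+o(1))$. Taking $\ell_1=\ell_0$ shows that the printed gain is too small. Keeping $\ell_1$ fixed shows that no gain can make the printed exponent correct. The example refutes the printed lemma; it is not a counterexample to the cost bound itself.

\section{Conclusions}

Under Assumptions~\ref{as:problem} and~\ref{as:loop}, the corrected bound of \cite{source} follows from the decay of the system-optimizer Lyapunov function and one triangle inequality. The argument involves only the suboptimal trajectory and bounds its entire cost. This also explains why the bound stays positive as the iteration counts grow: it holds without subtracting the cost of exact MPC. For estimates that vanish in this limit, see \cite{followup}.

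\end{document}
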